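\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MO}{\mathcal{M}_{d,\rho}}

\title{Simultaneous defaults and the estimation of\\
Marshall--Olkin copulas in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Marshall--Olkin model for $d$ default times has $2^d-1$ parameters. Suppose that its marginal default rates lie in $[1/\rho,1]$, where $1\le\rho\le d$, and that $n$ independent copies of the default times are observed exactly. It is shown that the first-to-default rates of all baskets, each relative to the sum of its marginal rates, can be estimated simultaneously with an error of order $\min\{1,\sqrt{\rho\log(ed/\rho)/n}\}$, and that this order is minimax optimal. The same holds for the Pickands dependence function in the supremum norm. No sparsity, factor structure, or exchangeability is assumed. The gain comes from the singular component: over all extreme-value copulas, even with known unit margins, a small constant error requires at least of order $d/(\log d)^{5/2}$ observations. At the slower rate $(\rho\log(ed)/n)^{1/3}$, a single fitted shock model gives the expected losses of all tranches of all portfolios at all maturities, relative to the expected portfolio loss. A version of this last result is proved for time-dependent intensities which are Lipschitz at the origin.
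\end{abstract}

\noindent\textbf{Keywords}\quad Marshall--Olkin copulas, Sibuya copulas, extreme-value copulas, singular component, minimax estimation, first-to-default swaps.

\smallskip\noindent\textbf{MSC2020}\quad 62H05, 62H12, 62C20, 62G32, 91G40.

\section{Introduction}

A \emph{Marshall--Olkin copula} is the survival copula of $d$ default times which are triggered by independent Poisson shocks, one for each non-empty set of names. With $2^d-1$ parameters, the full family is usually considered too large to be fitted, and one works with small subfamilies such as the constant-intensity Sibuya copulas of \citet{HV}. The aim of this article is to determine how much data is needed if no such subfamily is chosen.

For the quantities which determine the copula and the first-to-default spreads, the answer is logarithmic in $d$. More precisely, if the marginal default rates differ by at most a factor $\rho\le d$, then the number of observations needed for a small uniform error $\eps$ in the Pickands dependence function is of exact order
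\[
\rho\log(ed/\rho)/\eps^2 .
\]
For bounded $\rho$, the whole dependence function therefore costs no more than the $d$ marginal rates. Two features of the model are responsible. By the lack of memory, every default carries information about the same parameters. By the singular component, one sees which names default together. The obstacle is that a shock is visible only on the names still alive, and the law of this masking is as unknown as the shocks themselves. We remove the masking by inverting an operator which is close to the identity in every dimension.

The singular component cannot be dispensed with. If the defaults caused by one shock are slightly spread out in time, the copula is still an extreme-value copula, but the required sample size becomes almost linear in $d$.

The Poisson model of \citet{HV} serves as a working example, and our lower bound is a perturbation of it. As an application, we fit a shock model which can be sampled directly and approximates the expected losses of all tranches at once.

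Section \ref{sec.model} introduces the model and the estimator and states the upper bound. Section \ref{sec.prop} treats optimality and the copula. Section \ref{sec.app} contains the application. Section \ref{sec.gen} considers time-dependent intensities and general extreme-value copulas, and Section \ref{sec.concl} concludes. Proofs are collected in the Appendix.

\section{A shock model and its observable part}\label{sec.model}

Throughout, $d\ge2$, $[d]:=\{1,\dots,d\}$, and $1\le\rho\le d$. A \emph{basket} is a non-empty subset of $[d]$. The symbols $c,c_0,c_1$ denote positive absolute constants, which may differ between statements, and $a\lesssim b$ means $a\le cb$.

\subsection{The Marshall--Olkin model}

For non-empty $S\subseteq[d]$, let $N^S$ be independent Poisson processes with rates $\nu_S\ge0$. Following \citet{MO}, the default time $\tau_i$ is the first jump time of any $N^S$ with $i\in S$. These are exactly the models in which the default indicators of every basket form a time-homogeneous Markov chain, see \citet[Theorem 3.2]{BMS}. Put
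\[
\theta(A):=\sum_{S\cap A\ne\emptyset}\nu_S,\qquad
\lambda_i:=\theta(\{i\}),\qquad
\lambda(A):=\sum_{i\in A}\lambda_i=\sum_S\nu_S|S\cap A|.
\]
The first default time in $A$ is exponential with rate $\theta(A)\le\lambda(A)$. The survival copula is $C(\bm u)=\exp(-\ell(-\log u_1,\dots,-\log u_d))$, where
\begin{equation}\label{ell}
\ell(\bm x):=\sum_S\nu_S\max_{i\in S}\frac{x_i}{\lambda_i}
=\int_0^\infty\theta(\{i:x_i>\lambda_is\})\,ds,\qquad \bm x\in[0,\infty)^d.
\end{equation}
The restriction of $\ell$ to the unit simplex is the \emph{Pickands dependence function}.

Let $\MO$ be the class of all models with $1/\rho\le\lambda_i\le1$ for every $i$. The upper bound fixes the unit of time, and $\rho$ is taken as known. We observe $n$ independent copies of $\bm\tau=(\tau_1,\dots,\tau_d)$ and measure the error of an estimator by
\[
\err(\hat\theta):=\max_{\emptyset\ne A\subseteq[d]}\frac{|\hat\theta(A)-\theta(A)|}{\lambda(A)}.
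\]
The trivial estimator $\hat\theta=0$ has error at most one.

\begin{example}[Working example]\label{WE}
Let name $i$ have the integrated intensity $\mu_it+HN_t$, where $N$ is a Poisson process with rate $\lambda_0$, as in \citet{HV}. Each jump of $N$ hits the names independently with probability $q:=1-e^{-H}$. This is a Marshall--Olkin model with
\[
\theta(A)=\sum_{i\in A}\mu_i+\lambda_0\bigl(1-(1-q)^{|A|}\bigr).
\]
If $\lambda_0,H>0$, all $2^d-1$ rates $\nu_S$ are positive.
\end{example}

\begin{remark}\label{rem.classical}
The classical estimator of $\theta(A)$, which goes back to \citet{Arnold} and \citet{Pickands}, is the reciprocal of the average first default time in $A$. Its error tends to one or more if $n=o(d)$, even for independent names with unit rates. To see this, delete the $m:=\lfloor d/(2n)\rfloor$ earliest names of each observation. The remaining basket has $\theta(A)\ge d/2$. Its $n$ first default times sum to at least a sum of $n(m+1)\ge d/2$ independent exponential variables with rate $d$. With probability tending to one, the estimate is thus at most $3n$.
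\end{remark}

\subsection{Clusters and masking}

A \emph{cluster} of the basket $A$ is a pair $(t,R)$ with $R=\{i\in A:\tau_i=t\}\ne\emptyset$. For any set $B$, write $B_t:=\{i\in B:\tau_i\ge t\}$. Almost surely, no two shocks occur together. The clusters of $A$ therefore correspond to the jump times $t$ of the processes $N^S$ for which $R=(S\cap A)_t$ is non-empty. The rest of $S\cap A$ is \emph{masked} by earlier defaults.

A set of $m$ names is likely to be intact up to a time of order $1/m$. We therefore let the time window depend on the size of the cluster, but not on the size of the basket. Fix an integer $M\ge1$ and put
\[
k(R,t):=20|R|\,\I\{|R|\le M,\ 20|R|t\le1\}.
\]
Let $\mathcal R_m$ be the family of baskets with at most $m$ names. For a function $g$ on $\mathcal R_M$, extended by zero, and any basket $B$, define the observable random variable
\[
Wg(B):=\int_0^\infty k(B_t,t)\,g(B_t)\,dt.
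\]
The following lemma shows that $W$ is close to the identity on average, whatever the dependence between the names.

\begin{lemma}\label{lemma}
Assume $\lambda_i\le1$ for all $i$, and let $|B|=m\ge1$. There is a random variable $\xi\ge0$ with $\IP(\xi>y)\le e^{-y}/10$, $y\ge0$, for which the following statements hold.
\begin{enumerate}
\item[(1)] $\int_0^\infty k(B_t,t)\,dt\le2+\xi$ and $\int_0^\infty k(B_t,t)^2\,dt\le40m$.
\item[(2)] If $m\le M$, there is a random variable $V(B)\in[0,3+\xi]$ with $\IE V(B)\le1/4$ such that $|Wg(B)-g(B)|\le V(B)\max_{R\subseteq B}|g(R)|$ for every $g$.
\end{enumerate}
\end{lemma}
\begin{proof} See \ref{app.lemma}. \end{proof}

\subsection{The estimator}

One half of the sample is used to learn weights which undo the masking. The other half is used to count clusters with these weights. The parameter $L\le n$ sets the confidence level.

\begin{algorithm}\label{algo}\mbox{}
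\begin{enumerate}
\item[(1)] Put $M:=\lfloor\sqrt{n/L}\rfloor$ and form two disjoint halves of $\lfloor n/2\rfloor$ observations. Let $\overline W_1$ and $\overline W_2$ be the averages of $W$ over them.
\item[(2)] Solve $\overline W_1g(B)=1$, $B\in\mathcal R_M$, for $g$.
\item[(3)] If $|A|\ge\rho$, let $\hat\theta(A)$ be the average over the second half of
\[
Y(A):=\sum_{\text{clusters }(t,R)\text{ of }A}k(R,t)\,g(R).
\]
\item[(4)] If $|A|<\rho$, let $\hat\theta(A)$ be the estimator of Remark \ref{rem.classical}.
\end{enumerate}
\end{algorithm}

The system in Step (2) is triangular with respect to inclusion and has a positive diagonal, so it has a unique solution. The value $g(R)$ involves only the subsets of $R$. For a given basket, $\hat\theta(A)$ can thus be computed with a number of operations polynomial in $n$, $d$, and $2^M$.

\begin{theorem}\label{main}
Let $L\ge\rho\log(ed/\rho)$ and $n\ge c_0L$. For every model in $\MO$, the estimator of Algorithm \ref{algo} satisfies
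\[
\IP\Bigl(\err(\hat\theta)\le c_1\sqrt{L/n}\Bigr)\ge1-e^{-L}.
\]
\end{theorem}
\begin{proof} See \ref{app.main}. \end{proof}

Ties have long been used to estimate Marshall--Olkin models. \citet{Arnold} works in fixed dimension, \citet{PS} with a single common shock, and \citet{HM} with exchangeable subfamilies. \citet{GHW} treat the bivariate model under censoring. For maxima, \citet{ST} exploit the knowledge of which components occurred together. Estimators of a general Pickands function are studied for fixed $d$ by \citet{GS}. In the related setting of threshold exceedances, the uniform bounds of \citet{GSC} grow polynomially in $d$, while those of \citet{ELV} are logarithmic but concern pairwise summaries. We know of no earlier bound which is logarithmic in $d$ and covers all baskets.

Two ideas from other fields are close to ours. Errors proportional to the size or volume of a set appear in the sparsification of hypergraphs by \citet{BST}, where the hyperedges, here the shocks, are fully known. Undoing erasures by a linear inverse is the method of lossy population recovery, see \citet{MS}. There the erasures are independent and have a known probability, whereas here they are dependent and their law is unknown.

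\section{Properties of the estimator}\label{sec.prop}

\subsection{Tail dependence and the copula}

Define $\hat\ell$ by the integral in \eqref{ell}, with $\hat\theta$ and $\hat\lambda_i:=\hat\theta(\{i\})$ in place of $\theta$ and $\lambda_i$, and with $\hat\theta(\emptyset):=0$. Let $\hat C$ be the corresponding estimate of $C$. It need not be a copula itself.

\begin{corollary}\label{cor}
If $\err(\hat\theta)\le\eps\le1/2$, then $|\hat\ell(\bm x)-\ell(\bm x)|\le4\eps\|\bm x\|_1$ for all $\bm x$. If, in addition, $\theta(A)\ge\lambda(A)/\kappa$ for all $A$ and $8\kappa\eps\le1$, then $\sup_{\bm u\in(0,1]^d}|\hat C(\bm u)-C(\bm u)|\le3\kappa\eps$.
\end{corollary}
\begin{proof} See \ref{app.cor}. \end{proof}

The condition involving $\kappa$ holds if a fraction of at least $1/\kappa$ of each default rate is idiosyncratic. In the working example, $\mu_i\ge\lambda_i/\kappa$ is enough. It also holds if no shock hits more than $\kappa$ names. For bounded $\rho$ and $\kappa$, the copula can thus be estimated uniformly as soon as $n/\log d\to\infty$.

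\subsection{Optimality}

Theorem \ref{main} has the correct order in $n$, $d$, and $\rho$ jointly.

\begin{theorem}\label{lower}
For every $n\ge1$ and every estimator $\hat\theta$, there is a model in $\MO$ under which
\[
\IP\biggl(\err(\hat\theta)\ge c\min\biggl\{1,\sqrt{\frac{\rho\log(ed/\rho)}{n}}\biggr\}\biggr)\ge\frac14 .
\]
This remains true if the marginal rates are known. The same bound holds for the error in the supremum norm of any estimator of the Pickands dependence function.
\end{theorem}
\begin{proof} See \ref{app.lower}. \end{proof}

The factor $\rho$ has a simple origin. A risky name weighs as much as $\rho$ safe ones, but it survives only a bounded number of shocks on average. Finding the $\rho$ safe names on which it depends then takes about $\log\binom d\rho$ observations.

\section{An application to the pricing of basket credit derivatives}\label{sec.app}

With a common recovery rate and continuous premium payments, the fair spread of a first-to-default swap on $A$ is $\theta(A)$ times the loss given default, compare \citet[Section 4]{HV}. If prices are computed under the law which generates the sample, Theorem \ref{main} therefore gives all these spreads at once. The error is at most $c_1\sqrt{L/n}$ times the sum of the single-name spreads in the basket.

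For other contracts one needs a model to simulate from. Given $\delta>0$, let
\[
\hat\nu_R:=\frac1{n\delta}\,\#\{\text{clusters }(t,R)\text{ of }[d]\text{ with }t\le\delta\text{ in the }n\text{ observations}\}.
\]
This defines a shock model with at most $nd$ positive rates. Write $D_T:=\{i:\tau_i\le T\}$ and, for exposures $\bm w\in[0,\infty)^d$, $w(S):=\sum_{i\in S}w_i$. The portfolio loss at maturity $T$ is $w(D_T)$.

\begin{theorem}\label{tranche}
Let $L\ge\log(ed)$, $n\ge c_0\rho L$, and $\delta:=(\rho L/n)^{1/3}$. For every model $\nu$ in $\MO$, with probability at least $1-e^{-L}$,
\begin{equation}\label{tr}
\bigl|\IE_{\hat\nu}\min\{w(D_T),K\}-\IE_\nu\min\{w(D_T),K\}\bigr|\le c_1\delta\,\IE_\nu w(D_T)
\end{equation}
holds simultaneously for all $\bm w\in[0,\infty)^d$, $K>0$, and $T>0$.
\end{theorem}
\begin{proof} See \ref{app.tranche}. \end{proof}

The expected loss of any tranche is a difference of two such expectations. Since the error is relative to the expected portfolio loss, the bound stays informative at maturities so short that the sample contains no default before $T$. We do not know whether the exponent $1/3$ is optimal.

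\section{Generalizations}\label{sec.gen}

We now examine the two features mentioned in the introduction. For tranches, constant intensities are not needed. Exact ties are needed.

\subsection{Time-dependent intensities}

Let the processes $N^S$ have locally integrable intensities $\nu_S(t)$. Assume that $\nu(0)$ belongs to $\MO$, with marginal rates $\lambda_i$, and that
\begin{equation}\label{lip}
\sum_{S\ni i}|\nu_S(t)-\nu_S(0)|\le\lambda_it,\qquad t\in[0,1],\ i\in[d].
\end{equation}
In the working example with functional parameters, this follows from $|\mu_i(t)-\mu_i(0)|+q|\lambda_0(t)-\lambda_0(0)|\le\lambda_it$. Estimate $\IE\min\{w(D_T),K\}$ by means of $\hat\nu$ if $T\le\delta$, and by its sample average if $T>\delta$.

\begin{proposition}\label{inhom}
Under \eqref{lip}, Theorem \ref{tranche} holds for this estimator, provided that also $L\ge\log(dn)$.
\end{proposition}
\begin{proof} See \ref{app.inhom}. \end{proof}

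\subsection{General extreme-value copulas}

Suppose only that $\bm\tau$ has unit exponential margins and an extreme-value survival copula. The first default time in $A$ is still exponential, and we again call its rate $\theta(A)$. A union bound shows that the classical estimator has an error $\lesssim\sqrt{d/n}$ with high probability if $n\ge c_0d$. The next example shows that this sample size is necessary, up to logarithms.

\begin{example}[Blurred pair shocks]\label{blur}
Let $d=2h$, $\eta\in[0,1]$, and $B\subseteq[d]$ with $|B|=h$. On each of the two sectors $B$ and $[d]\setminus B$, shocks arrive independently at rate $r$. A shock at time $u$ draws two independent uniform names $I_1,I_2$ from its sector and hits them at the times $ue^{\eta Z_1}$ and $ue^{\eta Z_2}$, where $Z_1,Z_2$ are independent standard normal variables. Each name defaults when it is first hit. Then
\[
-\log\IP(\bm\tau>\bm t)=r\sum_{\text{sectors}}\IE\max\{t_{I_1}e^{-\eta Z_1},t_{I_2}e^{-\eta Z_2}\}
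\]
is homogeneous in $\bm t$, so the survival copula is an extreme-value copula. We choose $r$ such that the marginal rates equal one. For $\eta=0$, the model belongs to $\mathcal M_{d,1}$.
\end{example}

\begin{theorem}\label{EV}
Let $d$ be even, $\eta\in(0,1]$, and $1\le n\le c\eta d/(\log d)^{5/2}$. For every estimator $\hat\theta$, there is a set $B$ such that $\IP(\err(\hat\theta)\ge c)\ge1/4$ in the model of Example \ref{blur}.
\end{theorem}
\begin{proof} See \ref{app.EV}. \end{proof}

Odd dimensions are covered by adding an independent name. Any fixed amount of blurring thus raises the required sample size from order $\log d$ to almost order $d$.

\section{Conclusion}\label{sec.concl}

For marginal rates in $[1/\rho,1]$, the first-to-default rates and the Pickands function of an arbitrary Marshall--Olkin model can be estimated as if the model had about $\rho\log(ed/\rho)$ parameters, and no better. The estimator counts clusters of simultaneous defaults and corrects for the names which had defaulted before. No comparable result holds for general extreme-value copulas. Our bounds require independent observations of the same portfolio with exact ties, and they do not recover the $2^d-1$ rates $\nu_S$ with small relative error. The optimal rate for tranches remains open.

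\appendix
\section{Proofs}

We use two standard inequalities. The first is Bernstein's, see \citet[Theorem 2.8.1]{Vershynin}. If $\IP(|X|>y)\lesssim e^{-cy}$ for all $y$, then the average $\overline X$ of at least $n/3$ independent copies of $X$ satisfies
\begin{equation}\label{bern}
|\overline X-\IE X|\lesssim\sqrt{x/n}+x/n\quad\text{with probability at least }1-2e^{-x}.
\end{equation}
The second is Fano's, see \citet[Section 2.7]{Tsybakov}. Let $(P_B)_{B\in\mathcal B}$ be finitely many laws with $\KL(P_B\|Q)\le D$ for some law $Q$. Then any guess of $B$ from $n$ observations is wrong, for some $B$, with probability at least
\begin{equation}\label{fano}
1-(nD+\log2)/\log|\mathcal B|.
\end{equation}
If the models have common marginal rates and are pairwise at distance at least $2a$ in the sense of $\err$, an estimator with error below $a$ identifies $B$. So \eqref{fano} is also a lower bound for $P_B(\err(\hat\theta)\ge a)$, for some $B$.

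\subsection{Proof of Lemma \ref{lemma}}\label{app.lemma}

We have $k(B_t,t)\le\min\{20m,1/t\}$, and $k(B_t,t)=0$ for $t>1/20$. Integrating the square of this bound gives the second inequality in (1).

Let $\sigma$ be the $\lceil m/2\rceil$th smallest default time in $B$, and put $\xi:=\log^+(1/(20\sigma))$. The expected number of defaults in $B$ up to time $s$ is at most $ms$. Markov's inequality gives $\IP(\sigma\le s)\le2s$, and hence $\IP(\xi>y)\le e^{-y}/10$.

If $t\le\sigma$, then $|B_t|>m/2$, so $k(B_t,t)$ vanishes unless $t<1/(10m)$. These times contribute at most $2$ to $\int k(B_t,t)\,dt$. The times $t>\sigma$ contribute at most $\xi$. This proves (1).

For (2), note that $\int k(B,t)\,dt=1$. The stated inequality therefore holds with
\[
V(B):=\int_0^\infty\bigl(k(B,t)+k(B_t,t)\bigr)\I\{B_t\ne B\}\,dt\le3+\xi.
\]
Since $\IP(B_t\ne B)\le mt$, splitting the second term at $\sigma$ yields
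\[
\IE V(B)\le\int_0^{1/(20m)}20m^2t\,dt+\int_0^{1/(10m)}20m^2t\,dt+\IE\xi
\le\frac1{40}+\frac1{10}+\frac1{10}<\frac14.\qquad\qed
\]

\subsection{Proof of Theorem \ref{main}}\label{app.main}

Put $\eps:=\sqrt{L/n}$, so that $M=\lfloor1/\eps\rfloor$. By the choice of $c_0$, we may assume that $\eps$ is smaller than any given absolute constant. Since $x\log(ed/x)$ increases on $[1,d]$, we have $L\ge\log(ed)$. The probabilities of the exceptional events are added up at the end.

\emph{Step 1: the weights.} Let $\mathcal W:=\IE W$. The value $Wg(B)$ depends only on the values of $g$ on subsets of $B$. For each $m\le M$, the operators $\mathcal W$ and $\overline W_1$ therefore act on functions on $\mathcal R_m$, which we equip with the maximum norm. By Lemma \ref{lemma}(2), $\|\mathcal W-I\|\le1/4$. Hence there is a deterministic function $f$ on $\mathcal R_M$ with $\mathcal Wf=1$ and $|f|\le2$.

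For each $B$ with $|B|=m\le M$, apply \eqref{bern} with $x=4mL$ to $V(B)$ and to $Wf(B)$, using the first half of the sample. Lemma \ref{lemma} provides the required tail bounds. Both deviations are
\[
\lesssim\sqrt m\,\eps+m\eps^2\lesssim\min\{\sqrt\eps,m\eps\}.
\]
The bound for $V(B)$ gives $\|\overline W_1-I\|\le1/2$. Thus $\|\overline W_1^{-1}\|\le2$ and $|g|\le2$. Further, $\overline W_1(g-f)=(\mathcal W-\overline W_1)f$, so the bound for $Wf(B)$ gives $|g-f|\lesssim m\eps$ on $\mathcal R_m$. Applying $\mathcal W$, we obtain
\begin{equation}\label{bias}
|\mathcal Wg(B)-1|\lesssim|B|\eps
\end{equation}
for $|B|\le M$. If $|B|>M$, then $|B|\eps>1$, and $|\mathcal Wg(B)|\le5$ by Lemma \ref{lemma}(1). So \eqref{bias} holds for every basket.

\emph{Step 2: the masks in the second half.} Condition on a first half for which Step 1 holds, so that $g$ is fixed and $|g|\le2$. For every basket $B$, apply \eqref{bern} with $x=4|B|L$ to $Wg(B)$. Together with \eqref{bias}, this gives $|\overline W_2g(B)-1|\lesssim|B|\eps$. Consequently, for every $A$,
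\begin{equation}\label{comp}
\Bigl|\sum_{S\cap A\ne\emptyset}\nu_S\overline W_2g(S\cap A)-\theta(A)\Bigr|
\lesssim\eps\sum_S\nu_S|S\cap A|=\eps\lambda(A).
\end{equation}

\emph{Step 3: large baskets.} Fix $A$ with $|A|\ge\rho$, and put $h_S(t):=k((S\cap A)_t,t)\,g((S\cap A)_t)$. These processes are predictable and vanish for $t>1/20$, and $Y(A)=\sum_S\int h_S\,dN^S$. As in the counting-process approach of \citet{Aalen}, we subtract the compensator:
\[
X:=Y(A)-\sum_{S\cap A\ne\emptyset}\nu_SWg(S\cap A)=\sum_S\int h_S(t)\,(dN^S_t-\nu_S\,dt).
\]
We have $|h_S|\le b:=40M$. By Lemma \ref{lemma}(1), $\sum_S\nu_S\int h_S^2\,dt\le v:=160\lambda(A)$. The process
\[
\exp\sum_S\Bigl(u\int_0^th_S\,dN^S-\nu_S\int_0^t(e^{uh_S(s)}-1)\,ds\Bigr)
\]
is a non-negative local martingale, and $e^z-1-z\le z^2$ for $|z|\le1$. Hence $\IE e^{uX}\le e^{u^2v}$ for $|u|\le1/b$. Let $\overline X$ be the average over the $n':=\lfloor n/2\rfloor$ observations. Chernoff's bound with $|u|=\min\{\sqrt{x/(n'v)},1/b\}$ gives
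\[
\IP\bigl(|\overline X|>2\sqrt{vx/n'}+2bx/n'\bigr)\le2e^{-x}.
\]
With $x=4\lambda(A)L$, the threshold is $\lesssim\lambda(A)(\eps+M\eps^2)\lesssim\eps\lambda(A)$. By \eqref{comp}, it follows that $|\hat\theta(A)-\theta(A)|\lesssim\eps\lambda(A)$.

For $a\ge\rho$, there are at most $(ed/a)^a\le e^{aL/\rho}$ baskets of size $a$, and each has $\lambda(A)\ge a/\rho$. The exceptional events of this step thus have total probability at most $\sum_{\rho\le a\le d}2e^{-3aL/\rho}\le2de^{-3L}$.

\emph{Step 4: small baskets.} There are at most $(ed/\rho)^\rho\le e^L$ baskets with $|A|<\rho$. Apply \eqref{bern} with $x=4L$ to the unit exponential variable $\theta(A)\min_{i\in A}\tau_i$. This gives $|\hat\theta(A)-\theta(A)|\lesssim\eps\theta(A)\le\eps\lambda(A)$.

Since $2\le d\le e^{L-1}$, all exceptional events together have probability at most
\[
6\sum_{m\ge1}d^me^{-4mL}+2de^{-3L}+2e^{-3L}\le e^{-L}.\qquad\qed
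\]

\subsection{Proof of Corollary \ref{cor}}\label{app.cor}

Put $x_i':=\lambda_ix_i/\hat\lambda_i$. Then $\|\bm x'\|_1\le2\|\bm x\|_1$ and $\|\bm x'-\bm x\|_1\le2\eps\|\bm x\|_1$. The integral in \eqref{ell} gives $|\hat\ell(\bm x)-\ell(\bm x')|\le\eps\|\bm x'\|_1$. The sum in \eqref{ell} gives $|\ell(\bm x')-\ell(\bm x)|\le\|\bm x'-\bm x\|_1$. This proves the first statement.

Under the additional conditions, $\ell(\bm x)\ge\|\bm x\|_1/\kappa$, so $|\hat\ell-\ell|\le4\kappa\eps\ell\le\ell/2$. Therefore $|e^{-\hat\ell}-e^{-\ell}|\le4\kappa\eps\,\ell e^{-\ell/2}\le3\kappa\eps$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{app.lower}

Fix an integer $1\le s\le\min\{\rho,d-1\}$ and $\gamma\in(0,1/2]$, and put $q:=1/(2s)$. For $B\subseteq\{2,\dots,d\}$ with $|B|=s$, define a model $P_B$ as follows. Events arrive at rate one. As in Example \ref{WE}, each event hits a set $S\subseteq\{2,\dots,d\}$ which contains every name independently with probability $q$. Given $S$, it also hits name $1$ with probability
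\[
\tfrac12+\gamma\bigl(\I\{S\cap B=\emptyset\}-(1-q)^s\bigr).
\]
The mean of this probability is $1/2$. Add idiosyncratic shocks such that $\lambda_1=1$ and $\lambda_i=\max\{q,1/\rho\}$ for $i\ge2$. By Poisson thinning, this is a model in $\MO$. Its marginal rates do not depend on $B$ or $\gamma$, and $\lambda(\{1\}\cup B)\le2$. Let $P_0$ be the model with $\gamma=0$. For $|B'|=s$,
\begin{equation}\label{sep}
\theta_{B'}(\{1\}\cup B)-\theta_0(\{1\}\cup B)=\gamma\bigl((1-q)^{|B\cup B'|}-(1-q)^{2s}\bigr).
\end{equation}
If $|B'\setminus B|\ge s/2$, then
\[
\theta_B(\{1\}\cup B)-\theta_{B'}(\{1\}\cup B)\ge\gamma(1-q)^s\bigl(1-(1-q)^{s/2}\bigr)\ge\frac\gamma2(1-e^{-1/4})\ge\frac\gamma{10}.
\]
The two models are thus at distance at least $\gamma/20$.

The vector $\bm\tau$ is a function of the event times, the sets $S$, the idiosyncratic shocks, and the coin tosses for name $1$ up to the first success. Only the conditional law of these tosses depends on the model. The expected number of tosses is two, and each has relative entropy at most $4\gamma^2$ with respect to a fair coin. The chain rule gives $\KL(P_B\|P_0)\le8\gamma^2$.

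Suppose that $d\ge130$. Take $s:=\lceil\rho/128\rceil$ and $Q:=\lfloor(d-1)/s\rfloor$, so that $Q\ge\max\{64,d/(4\rho)\}$. Form $s$ disjoint groups of $Q$ names in $\{2,\dots,d\}$, and consider the $Q^s$ sets containing one name from each group. For each such $B$, at most $2^sQ^{s/2}$ of them satisfy $|B'\setminus B|<s/2$. A greedy choice gives a family $\mathcal B$ with pairwise $|B'\setminus B|\ge s/2$ and
\[
|\mathcal B|\ge(Q/4)^{s/2}\ge Q^{s/3}\ge4,\qquad\log|\mathcal B|\gtrsim\rho\log(ed/\rho).
\]
With $\gamma^2:=\min\{1/4,\log|\mathcal B|/(32n)\}$, the bound \eqref{fano} is at least $1/4$.

If $d<130$, then $\rho\log(ed/\rho)<130$. Take $s=1$, $B=\{2\}$, and $\gamma=1/(4\sqrt n)$. By \eqref{sep}, $P_B$ and $P_0$ are at distance at least $\gamma/8$. By Pinsker's inequality, their $n$-fold products have total variation distance at most $1/2$. Every test therefore errs with probability at least $1/4$ under one of them.

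Finally, $\theta(A)/\lambda(A)$ is the value of the Pickands function at the point $(\lambda_i\I\{i\in A\}/\lambda(A))_i$. This point is the same for all models considered, which proves the last statement. \qed

\subsection{Proof of Theorem \ref{tranche}}\label{app.tranche}

We need a standard consequence of the contraction principle.

\begin{lemma}\label{contr}
Let the subsets $S_j$ of $[d]$ form either a finite i.i.d.\ sample or a Poisson process with finite intensity. Put $b_i:=\IE\#\{j:i\in S_j\}$ and $b_*:=\min_ib_i>0$, and let $J$ be an integer with $\sum_ib_i\le2^Jb_*$. For $0<y\le4$, with probability at least $1-2d(J+1)e^{-b_*y^2/8}$,
\[
\Bigl|\sum_j\min\{w(S_j),K\}-\IE\sum_j\min\{w(S_j),K\}\Bigr|\le8y\sum_iw_ib_i
\quad\text{for all }\bm w\ge0,\ K>0.
\]
\end{lemma}

\begin{proof}
By scaling, take $K=1$. Truncating the $w_i$ at one leaves the left-hand side unchanged, and both sides scale linearly as long as $\sum_iw_i\le1$. So we may assume $b_*\le\sum_iw_ib_i\le2^Jb_*$.

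Let $Z_\beta$ be the supremum of the left-hand side over $\sum_iw_ib_i\le\beta$. Attach independent random signs to the sets, and let $\zeta_i$ be the sum of the signs of the sets containing $i$. For convex increasing $\Phi\ge0$,
\[
\IE\Phi(Z_\beta)\le\IE\Phi\bigl(4\beta\max_i|\zeta_i|/b_i\bigr).
\]
Indeed, for an i.i.d.\ sample, symmetrization costs a factor two inside $\Phi$, and removing the contraction $x\mapsto\min\{x,1\}$ costs another, see \citet[Lemma 6.3 and Theorem 4.12]{LT}. In the Poisson case, symmetrize by subtracting an independent copy. This produces a Poisson process of twice the intensity with independent signs, which we use to define $\zeta_i$.

In both cases, $\IE e^{u\zeta_i}\le\exp(2b_i(\cosh u-1))\le e^{2b_iu^2}$ for $|u|\le1$. Taking $\Phi(z):=\exp(b_*yz/(16\beta))$ gives $\IP(Z_\beta\ge4\beta y)\le2de^{-b_*y^2/8}$. A union bound over $\beta=2^jb_*$, $0\le j\le J$, completes the proof.
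\end{proof}

We may assume that $\delta\le1/10$. Let $n\delta\tilde\nu_S$ be the total number of jumps of $N^S$ in $[0,\delta]$ over the $n$ observations. These unobserved shocks form a Poisson process with $b_i=n\delta\lambda_i\ge L/\delta^2$. Lemma \ref{contr} with $y=8\delta$ and $J+1\le3d$ gives
\[
\Bigl|\sum_S(\tilde\nu_S-\nu_S)\min\{w(S),K\}\Bigr|\le64\delta\sum_iw_i\lambda_i
\]
outside an event of probability at most $6d^2e^{-4L}$. Write $\tilde\lambda_i$ and $\hat\lambda_i$ for the marginal rates of $\tilde\nu$ and $\hat\nu$. The last display implies $\tilde\lambda_i\le(1+64\delta)\lambda_i$. Moreover, $n\delta\hat\lambda_i$ is binomial with parameters $n$ and $1-e^{-\lambda_i\delta}$. By Chernoff's bound, $\hat\lambda_i\ge(1-5\delta)\lambda_i$ for all $i$, outside an event of probability at most $de^{-4L}$. The two exceptional probabilities sum to at most $e^{-L}/2$.

Passing from $\tilde\nu$ to $\hat\nu$ replaces each shock by a subset, possibly empty. This changes $\sum_S\tilde\nu_S\min\{w(S),K\}$ by at most $\sum_iw_i(\tilde\lambda_i-\hat\lambda_i)$. Hence
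\begin{equation}\label{gen}
\Bigl|\sum_S(\hat\nu_S-\nu_S)\min\{w(S),K\}\Bigr|\lesssim\delta\sum_iw_i\lambda_i\quad\text{for all }\bm w\ge0,\ K\ge0.
\end{equation}

Now fix the sample, put $F(D):=\min\{w(D),K\}$, and let $\IE_s$ refer to the model $(1-s)\nu+s\hat\nu$, $s\in[0,1]$. Differentiating the Poisson probabilities gives
\[
\frac{d}{ds}\IE_sF(D_T)=T\,\IE_s\sum_S(\hat\nu_S-\nu_S)\bigl(F(D_T\cup S)-F(D_T)\bigr).
\]
The increment equals $\min\{w(S\setminus D_T),(K-w(D_T))^+\}$. So \eqref{gen} applies with the exposures $w_i\I\{i\notin D_T\}$. The marginal rates of the intermediate models are at least $\lambda_i/2$, and the derivative is thus bounded in absolute value by a constant times
\[
\delta\sum_iw_i\lambda_iTe^{-\lambda_iT/2}\le\delta\sum_iw_i(1-e^{-\lambda_iT})=\delta\,\IE_\nu w(D_T).
\]
Integration over $s$ proves \eqref{tr}. \qed

\subsection{Proof of Proposition \ref{inhom}}\label{app.inhom}

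Let $\nu^T$ be the average of $\nu(t)$ over $[0,T]$. Then $D_T$ has the same law as in the constant model $\nu^T$. By \eqref{lip}, for $T\le\delta$,
\[
\Bigl|\sum_S(\nu^T_S-\nu_S(0))\min\{w(S),K\}\Bigr|\le\delta\sum_iw_i\lambda_i.
\]
In particular, the marginal rates of $\nu^T$ lie within a factor $1\pm\delta$ of the $\lambda_i$. The probability bounds in \ref{app.tranche} only require Poisson and binomial means of at least $L/(2\delta^2)$. For small $\delta$, they therefore give \eqref{gen} with $\nu^\delta$ in place of $\nu$, outside an event of probability at most $e^{-L}/2$. By the last display, \eqref{gen} then holds with every $\nu^T$, $T\le\delta$. The interpolation argument of \ref{app.tranche} proves the claim for these maturities.

For $T\ge\delta$, the functions $p_i(T):=\IP(\tau_i\le T)$ are continuous, increasing, and at least $\delta/(2\rho)\ge1/(2n)$. Extend them by continuity to $T=\infty$, with $D_\infty:=\{i:\tau_i<\infty\}$. Choose $\delta=T_0<\dots<T_m=\infty$ such that $\sum_i\log p_i$ increases by at most $\delta$ between neighbors. This is possible with $m\le1+d\log(2n)/\delta\lesssim dn$.

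At each $T_j$, apply Lemma \ref{contr} to the $n$ observed sets $D_{T_j}$, with $y=8\delta$, $b_*\ge L/(2\delta^2)$, and $J\lesssim\log(dn)$. This gives the required bound at all $T_j$. The exceptional probability is $\lesssim d^2n\log(dn)e^{-4L}$, which is at most $e^{-L}/2$ for large $c_0$.

Both $\IE\min\{w(D_T),K\}$ and its sample average increase in $T$. Between $T_j$ and $T_{j+1}$, the former and $\IE w(D_T)$ change by at most $(e^\delta-1)\IE w(D_{T_j})$. The bound therefore extends to all $T>\delta$. \qed

\subsection{Proof of Theorem \ref{EV}}\label{app.EV}

For small $c$, the assumption on $n$ forces $d$ to be large and $n\le d$. Let $P_B$ denote the law in Example \ref{blur}.

\emph{Step 1: separation.} Put $m_1:=\IE e^{-\eta Z_1}\in[1,2]$ and $m_2:=\IE\min\{e^{-\eta Z_1},e^{-\eta Z_2}\}\in[1/4,m_1]$. A sector of which $A$ contains the fraction $a$ contributes $r(2am_1-a^2m_2)$ to $\theta(A)$. Unit margins thus imply $h/4\le r\le h$. If $a:=|B\cap B'|/h\in[1/4,3/4]$, then
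\[
\theta_{B'}(B)-\theta_B(B)=2rm_2a(1-a)\gtrsim h=\lambda(B).
\]
Consider the sets containing one name from each pair $\{2j-1,2j\}$. By Hoeffding's inequality, for a given $B$, at most a fraction $2e^{-h/8}$ of them have $a\notin[1/4,3/4]$. A greedy choice gives a pairwise separated family $\mathcal B$ with $\log|\mathcal B|\gtrsim d$.

\emph{Step 2: discretization.} In each sector, the pairs of logarithmic hitting times form a Poisson process on the plane with intensity
\[
r\int e^v\varphi(y_1-v)\varphi(y_2-v)\,dv,
\]
where $\varphi$ is the centered normal density with variance $\eta^2$. Replace the integral by its Riemann sum over $v\in\Delta\mathbb Z$, with $\Delta:=\eta/\sqrt{\log d}$. As a function of $v$, the integrand is a multiple of a normal density with variance $\eta^2/2$. By Poisson summation, the relative error is at most
\[
2\sum_{j\ge1}e^{-\pi^2j^2\eta^2/\Delta^2}\lesssim d^{-9},
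\]
uniformly in $(y_1,y_2)$. The expected number of shocks with a hit before time $d$ is $\lesssim d^2$. The two Poisson processes can therefore be coupled so that these shocks agree, except with probability $\lesssim d^{-7}$. Under $P_B$, all names default before time $d$, except with probability at most $de^{-d}$.

Next, delete the grid points with $|v|>5\log d$. The expected number of shocks with $v<-5\log d$ is $\lesssim d^{-4}$. The expected number with $v>5\log d$ and a hit before time $d$ is at most
\[
4r\Delta\sum_{v>5\log d}e^{v-(v-\log d)^2/2}\le4r\Delta\sum_{v>5\log d}e^{-v}\lesssim d^{-4}.
\]
The resulting law $Q_B$ of $\bm\tau$ is thus at total variation distance $\lesssim d^{-4}$ from $P_B$. It uses $\lesssim(\log d)^{3/2}/\eta$ grid points.

\emph{Step 3: information.} At a grid point $v$, the total number $N$ of shocks is Poisson with mean $2r\Delta e^v\le d^6$. Given $N$, the number $N_+$ of shocks in sector $B$ is binomial with parameters $N$ and $1/2$. Let $Q$ be the law obtained by sending the $2N$ hits to independent uniform names in $[d]$ instead. It does not depend on $B$.

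Given the numbers of hits in $B$ and in its complement, the numbers of hits of the individual names have the same law under $Q_B$ and $Q$. Given these, the hitting times are independent copies of $e^{v+\eta Z_1}$ under both laws. Using $\binom{2N}{2N_+}\ge\binom N{N_+}^2$, we obtain
\[
\KL(Q_B\|Q)\le\sum_v\IE\log\frac{\binom N{N_+}2^{-N}}{\binom{2N}{2N_+}4^{-N}}
\le\sum_v\IE\log\frac1{\binom N{N_+}2^{-N}}
\le\sum_v\IE\log(N+1)\lesssim\frac{(\log d)^{5/2}}\eta .
\]
The third inequality bounds the entropy of a law on $N+1$ points.

For small $c$, the bound \eqref{fano} for the laws $Q_B$ is at least $1/2$. Returning to the laws $P_B$ changes the error probability of any test by $\lesssim nd^{-4}\le d^{-3}$. It therefore remains at least $1/4$, and Step 1 completes the proof. \qed

\end{document}
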